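# The price of stability in gradient-based filtering: A sharp bound for the local-level model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much accuracy does a filter give up by being stable on every data sequence? We answer this question for a Gaussian random walk with small step size $q$, observed in noise that has a positive density and finite Fisher information $I$. We consider all time-invariant scalar recursions whose sensitivity to the initial value is bounded uniformly in time, data and $q$. As $q\to0$, their mean squared error, maximized over time and the initial state, is at least $(1-o(1))\,q/\sqrt{I_*}$. Here $I_*$ is the antitonic information, which equals $I$ only for log-concave noise. If the noise variance is finite, the bound is sharp, and score-driven filters with a strongly log-concave postulated density approach it. Under the same condition, a combination of two stable filters with one negative weight approaches the unrestricted optimum $q/\sqrt I$. The ratio between the two optima can be arbitrarily large, even for symmetric unimodal noise.

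**Keywords:** Antitonic information; Invertibility; Lower bound; Misspecification; Score-driven filter.

## 1 Introduction

Score-driven filters track a latent parameter by moving along the gradient of a postulated log density (Creal et al., 2013; Harvey, 2013). The gradient is evaluated either before the update, which gives an explicit filter, or after it, which gives an implicit one (Lange et al., 2025). Such a filter should be accurate, and it should be insensitive to its starting value.

Donker van Heel et al. (2025), henceforth DLOD, address both requirements. They introduce a notion of exponential stability that must hold for *every* data sequence, give sufficient conditions for it, and bound the mean squared error (MSE) of the filters that satisfy these conditions. Their bound is tight in the Gaussian local-level model. For other noise distributions two questions remain. How far can the bound be improved while keeping stability? Does stability itself exclude the most accurate filters?

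We answer both questions for the local-level model with a slowly moving state. Let $q$ be the standard deviation of the state increments, and let the noise $\varepsilon$ have a positive density, finite variance and finite Fisher information $I$. We measure accuracy by the largest MSE over time and over the initial state. To first order in $q$, three levels arise:

$$
\underbrace{q\,\mathrm{sd}(\varepsilon)}_{\text{best DLOD bound}}\;\ge\;
\underbrace{q/\sqrt{I_*}}_{\text{best stable scalar recursion}}\;\ge\;
\underbrace{q/\sqrt{I}}_{\text{best predictor}}. \tag{1}
$$

The first term refers to filters that postulate a location density. The quantity $I_*$ is the antitonic information of Feng et al. (2024).

Our first contribution (Theorem 1) is the lower bound in the middle of (1). It covers every recursion $x_{t+1}=F(x_t,y_t)$ that never magnifies an initial difference by more than a fixed factor. The map $F$ may be redesigned for each $q$ with full knowledge of the model. It need not be a gradient step, use a small learning rate, commute with translations, or be monotone or continuous in the data. Theorem 2 shows that the explicit and implicit filters of DLOD approach the bound when the postulated density is chosen suitably. For non-log-concave noise, this density is misspecified on purpose.

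Our second contribution (Theorem 3) shows that one additional state variable removes the loss. Two exponentially stable score-driven filters, run in parallel and combined with one negative weight, approach the last term of (1). For non-log-concave noise, then, stability and efficiency are compatible with two state variables but not with one.

Section 2 describes the setting. Sections 3 and 4 give the lower and upper bounds, Section 5 gives examples, and Section 6 concludes. The proofs are in Appendix A.

### 1.1 Contribution relative to existing work

Our results connect to three strands of research.

First, stability of observation-driven filters is usually studied as a condition for likelihood inference (Straumann and Mikosch, 2006). DLOD make the condition independent of the data and derive upper bounds from it. We treat stability as a constraint and determine the smallest error compatible with it. We are not aware of an earlier sharp lower bound of this kind.

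Second, in-fill theory computes the local error variance of a given update rule and shows that the true score minimizes it (Nelson and Foster, 1994; Beutner et al., 2023). Livieri and Palmari (2026) prove that the local variance also describes stationary risk for bounded, globally restoring updates. These works start from regularity conditions on the update. A bound for all stable recursions cannot assume such conditions, and most of our proof is devoted to deriving a local limit from stability and small risk alone.

Third, Feng et al. (2024) introduce $I_*$ and show that $1/I_*$ is the smallest asymptotic variance of a convex M-estimator. That static result identifies the best rule among those that are monotone in the residual. Stable recursions form a much larger class, and Theorem 1 shows that the additional freedom does not help. The signed combination in Theorem 3 is a filtering counterpart of efficient signed averages of quantile estimators (Chernoff et al., 1967; Zhao and Xiao, 2014).

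## 2 Stable filters for the local-level model

### 2.1 Problem setting

For $t\ge0$, let

$$
y_t=\vartheta_t+\varepsilon_t,\qquad \vartheta_{t+1}=\vartheta_t+q\,\zeta_{t+1}.
$$

The $\zeta_t$ are standard normal, the $\varepsilon_t$ have density $f$, and all these variables are independent. The density stays fixed as $q\downarrow0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$.

**Assumption 1 (Regular noise).** *The density $f$ is strictly positive and absolutely continuous, and the score $s:=-f'/f$ satisfies $I:=\|s\|^2<\infty$.*

The antitonic information is

$$
I_*:=\sup\left\{\frac{\langle\psi,s\rangle^2}{\|\psi\|^2}:\ 0\ne\psi\in L^2(f),\ \psi\text{ nondecreasing}\right\}.
$$

Under Assumption 1, Feng et al. (2024, Lemma 1 and Theorem 2) show that $0<I_*\le I$, with equality if and only if $f$ is log-concave. They also show that

$$
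I_*=\int_0^1\hat J'(u)^2\,du, \tag{2}
$$

where $\hat J$ is the least concave majorant of $f\circ Q$ and $Q$ is the quantile function of $f$.

### 2.2 Filters, stability and risk

A *scalar filter* is a measurable map $F:\mathbb R^2\to\mathbb R$. It predicts $\vartheta_t$ by $x_t$, where $x_{t+1}=F(x_t,y_t)$.

**Definition 1 (Stability).** Let $\{x_t\}$ and $\{\tilde x_t\}$ be paths driven by the same data. For $L\ge1$, the filter is *$L$-stable* if

$$
|x_t-\tilde x_t|\le L\,|x_0-\tilde x_0|
$$

for all $t$, all starting values and all data. It is *exponentially stable* if, in the same generality, $|x_t-\tilde x_t|^2\le\tau^t|x_0-\tilde x_0|^2$ for some $\tau<1$.

Exponential stability is the scalar case of DLOD's Definition 1. It implies $1$-stability, which does not require any forgetting. The *risk* of a filter is

$$
R_q(F):=\sup_{\vartheta_0\in\mathbb R}\ \sup_{t\ge0}\ \mathbb E(x_t-\vartheta_t)^2,\qquad x_0=\vartheta_0 .
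$$

This is the quantity that DLOD's prediction bounds control when the initial error is zero. Their finite-sample bound then increases to their asymptotic bound, and neither depends on $\vartheta_0$.

### 2.3 Score-driven filters

Suppose that $\varepsilon$ has finite variance. Let $\mathcal C$ be the set of continuously differentiable $\psi$ with

$$
\mathbb E\psi(\varepsilon)=0,\qquad 0<\alpha:=\inf\psi'\le\beta:=\sup\psi'<\infty .
$$

Each $\psi\in\mathcal C$ is the score of a strongly log-concave location density, proportional to $\exp(-\int\psi)$, whose pseudo-true state is $\vartheta_t$. With learning rate $\eta>0$, the explicit (ESD) and implicit (ISD) filters are

$$
\text{ESD: }\ x_{t+1}=x_t+\eta\,\psi(y_t-x_t),\qquad
\text{ISD: }\ x_{t+1}=x_t+\eta\,\psi(y_t-x_{t+1}). \tag{3}
$$

Both satisfy the conditions of DLOD's Theorem 1 when $\eta\beta<2$.

## 3 A lower bound for all stable scalar filters

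**Theorem 1 (Price of stability).** *Let Assumption 1 hold and fix $L\ge1$. For each $q>0$, let $F_q$ be an $L$-stable scalar filter. Then*

$$
\liminf_{q\downarrow0}\frac{R_q(F_q)}{q}\ \ge\ \frac1{\sqrt{I_*}} .
$$

*If, in addition, $F_q(x+c,y+c)=F_q(x,y)+c$ for all $x,y,c$, the same bound holds with $R_q(F_q)$ replaced by the long-run error $\limsup_{t\to\infty}\mathbb E(x_t-\vartheta_t)^2$, for any starting values.*

Stability does not restrict how a filter uses the data near any single level $c$. For example, the recursion

$$
x_{t+1}=(1-\eta)x_t+\eta\{c+s(y_t-c)/I\},\qquad 0<\eta<1,
$$

is exponentially stable and uses the efficient score at $c$. What stability prevents is the use of the efficient score at all levels at once.

The proof, in Appendices A.1–A.4, therefore has to locate a level where the filter is inefficient. We first show that a stable filter with risk of order $q$ takes steps of order $q$, apart from rare jumps. We then average its update rule over levels. The average is monotone in the residual, so at some level the rule extracts essentially no more information than $I_*$. Finally, we show that near this level the filter depends on the data only through the partial sums of that rule. The last step needs stability again, because a real-valued state could otherwise store the past in its digits and retrieve it later.

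**Remark 1 (Why the true score is excluded).** Suppose that $s$ is differentiable and $s'(u)<0$ for some $u$, as for Student's $t$ noise. Feed the explicit filter based on $s$ the data $y_t=x_t+u$. The derivative of $x_t$ with respect to $x_0$ is then $(1-\eta s'(u))^t$, which diverges for every $\eta>0$. Theorem 1 says that no scalar modification restores uniform stability while retaining efficiency.

With very heavy tails, exponential stability has a more drastic consequence.

**Proposition 1 (Finite variance is necessary).** *If $\mathbb E\varepsilon^2=\infty$, then $R_q(F)=\infty$ for every $q>0$ and every exponentially stable scalar filter $F$.*

The proof is in Appendix A.5.

## 4 Matching upper bounds

### 4.1 One state variable

**Theorem 2 (Optimality of misspecified score-driven filters).** *Let Assumption 1 hold and let $\mathbb E\varepsilon^2<\infty$. For $\psi\in\mathcal C$ and $\eta=q/\|\psi\|$, both filters in (3) are exponentially stable for small $q$ and have risk*

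$$
q\,\frac{\|\psi\|}{\langle\psi,s\rangle}+o(q).
$$

*Moreover,*

$$
\lim_{q\downarrow0}\ \inf_F\frac{R_q(F)}{q}=\frac1{\sqrt{I_*}} .
$$

*The infimum may be taken over all $L$-stable scalar filters for a fixed $L$, over all exponentially stable ones, or over the exponentially stable filters of either type in (3).*

The proof is in Appendix A.6. The first formula is the familiar in-fill variance, here established uniformly in time. Together with Theorem 1, it shows that DLOD's sufficient conditions cost nothing to first order in this model: no stable scalar filter outside them does better.

Their error bounds, however, can be improved. The sharper of these is their Proposition 1, whose proof applies because the pseudo-true and true states coincide. For either filter in (3), the resulting asymptotic prediction bound is at least

$$
\frac{\eta^2\|\psi\|^2+q^2}{2\alpha\eta}\ \ge\ \frac{q\|\psi\|}{\alpha}\ \ge\ q\,\mathrm{sd}(\varepsilon).
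$$

The last step applies $|\psi(u)-\psi(u')|\ge\alpha|u-u'|$ to two independent copies of $\varepsilon$. A linear $\psi$ attains this value to first order. These bounds therefore certify no first-order gain over the Kalman filter, and the exact factor by which they can be improved is $\mathrm{sd}(\varepsilon)\sqrt{I_*}$.

### 4.2 Two state variables

Let $h$ have a bounded continuous derivative, with $\mathbb Eh(\varepsilon)=0$ and $\mathbb Eh'(\varepsilon)=1$. Define

$$
\psi_0(u):=u-\mathbb E\varepsilon,\qquad \psi_1:=(1-\omega)\psi_0+\omega h,
$$

where $\omega\in(0,1)$ is small enough that $\psi_1\in\mathcal C$. Let $x_t^{(j)}$ be either filter in (3) based on $\psi_j$, started at $\vartheta_0$, with the common learning rate $\eta=q/\|h\|$. Put

$$
x_t:=\frac1\omega\,x_t^{(1)}-\Big(\frac1\omega-1\Big)x_t^{(0)}. \tag{4}
$$

**Theorem 3 (One additional state removes the price).** *Let Assumption 1 hold and let $\mathbb E\varepsilon^2<\infty$. For small $q$, the pair $(x^{(0)}_t,x^{(1)}_t)$ is exponentially stable in the Euclidean norm, and the predictor (4) has risk $q\|h\|+o(q)$. The infimum of $\|h\|$ is $1/\sqrt I$. It is attained by $h=s/I$ if $s$ has a bounded continuous derivative. Every predictor based on $\vartheta_0$ and past observations has risk at least $q/\sqrt I-o(q)$.*

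The proof is in Appendix A.7. The last assertion is the standard van Trees bound, included for comparison.

## 5 Examples

**Student's $t$ noise.** With $\nu>2$ degrees of freedom and unit scale, $h(u)=s(u)/I=(\nu+3)u/(\nu+u^2)$. Since $h'\ge-(\nu+3)/(8\nu)>-1$, we may take $\omega=1/2$. The predictor $2x_t^{(1)}-x_t^{(0)}$ is thus efficient and is built from stable filters.

For $\nu=3$, numerical evaluation of (2) gives approximately $1.732$, $1.231$ and $1.225$ for the three constants in (1). Nearly all of the gain over linear filtering is available to a stable scalar filter. For $\nu\le2$, by contrast, every exponentially stable scalar filter has infinite risk.

**Occasionally precise observations.** Let a fraction $p\in(0,1)$ of the observations have a small noise scale $\sigma$:

$$
f(u)=\frac{p}{2\sigma}e^{-|u|/\sigma}+\frac{1-p}{2}e^{-|u|}.
$$

This density is symmetric, unimodal and log-convex on each half-line. Hence $f\circ Q$ is convex on each half of $[0,1]$, and $\hat J$ is the tent function of height $f(0)$. By (2),

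$$
I_*=4f(0)^2=(p/\sigma+1-p)^2 .
$$

Convexity of Fisher information gives $I\le p/\sigma^2+1-p$. Substituting $u=\sigma z$ in $\int (f')^2/f$ and applying Fatou's lemma gives $\liminf_{\sigma\downarrow0}\sigma^2I\ge p$. The price of stability therefore satisfies

$$
\sqrt{I/I_*}\to p^{-1/2}\qquad\text{as }\sigma\downarrow0 .
$$

It is unbounded over symmetric unimodal noise. For $p=0.01$ and small $\sigma$, the second state variable reduces the attainable risk by a factor close to ten.

## 6 Conclusion

In the slowly moving local-level model with regular, finite-variance noise, uniform stability raises the optimal risk of a scalar recursion above the unrestricted optimum by exactly the factor $\sqrt{I/I_*}$. Score-driven filters with a suitable log-concave density approach the constrained optimum, and a signed combination of two such filters approaches the unrestricted one.

The lower bound concerns time-invariant recursions with a stability constant that does not grow as $q\downarrow0$. Its long-run version is proved for translation-equivariant filters. We do not determine how many state variables efficiency requires when the latent state is multivariate.

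## Appendix A. Proofs

### A.1 Preliminaries

Write $\delta:=\sqrt q$. For a function $h$ of one observation, $\mathbb E_xh$ and $\|h\|_x$ denote its mean and $L^2$ norm when the observation is $x+\varepsilon$.

The first lemma adapts the extremal-norm construction of Rota and Strang (1960).

**Lemma 1 (Change of coordinate).** *If $F$ is $L$-stable, there is an increasing $g$ with $|x-x'|\le|g(x)-g(x')|\le L|x-x'|$ such that*

$$
D(x,y):=g(F(x,y))-g(x)
$$

*is nonincreasing in $x$ for every $y$.*

*Proof.* Let $d(x_0,\tilde x_0)$ be the supremum of $|x_t-\tilde x_t|$ over $t\ge0$ and all data. This metric lies between the Euclidean distance and $L$ times that distance, and each $F(\cdot,y)$ is nonexpansive for it. For $x<x'$, let $g(x')-g(x)$ be the $d$-length of $[x,x']$, that is, the supremum of $\sum_i d(u_i,u_{i+1})$ over partitions. Length is additive, so $g$ is well defined up to a constant and has the stated bounds.

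By the intermediate value theorem, any partition of the interval from $F(x,y)$ to $F(x',y)$ has ordered preimages in $[x,x']$. Hence $|g(F(x',y))-g(F(x,y))|\le g(x')-g(x)$, which proves the claim. ∎

**Lemma 2 (Changing the level).** *Under Assumption 1 the following hold.*

*(a) $|\mathbb E_\vartheta h-\mathbb E_xh|\le\frac12\sqrt I\,|\vartheta-x|\,(\|h\|_\vartheta+\|h\|_x)$.*

*(b) For every $\gamma>0$ there is $\Lambda(\gamma)<\infty$ such that, for all bounded $h$ and all $\vartheta,x$,*

$$
\|h\|_\vartheta^2\le\{2+\Lambda(\gamma)(\vartheta-x)^2\}\|h\|_x^2+\gamma(\vartheta-x)^2\|h\|_\infty^2 .
$$

*(c) If $e_j\to0$, $\|h_j\|_{e_j}$ is bounded, and $h_j\to h$ weakly in $L^2(f)$, then*

$$
\mathbb E_{e_j}h_j-\mathbb E_0h_j=e_j\{\langle h,s\rangle+o(1)\}.
$$

*Proof.* Let $f_e:=f(\cdot-e)$. The density $f$ is bounded and continuous, and $\sqrt f$ has the square-integrable derivative $-s\sqrt f/2$. Thus $(\sqrt{f_e}-\sqrt f)/e$ has $L^2(du)$ norm at most $\sqrt I/2$ and converges in that norm to $s\sqrt f/2$. We have

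$$
\mathbb E_eh-\mathbb E_0h=\int h\,(\sqrt{f_e}+\sqrt f)(\sqrt{f_e}-\sqrt f)\,du .
$$

Cauchy–Schwarz gives (a). In (c), the functions $h_j(\sqrt{f_{e_j}}+\sqrt f)$ are bounded in $L^2(du)$. They converge weakly to $2h\sqrt f$, because $f_e/f\to1$ locally uniformly. This gives (c).

For (b), it suffices to show that $\int\{f_e-(2+\Lambda e^2)f\}_+\le\gamma e^2$ for all $e$. On $\{f_e>2f\}$ we have $f_e\le12(\sqrt{f_e}-\sqrt f)^2$, and the indicator of this set tends to zero pointwise as $e\to0$. The integral is therefore $o(e^2)$, uniformly in $\Lambda\ge0$, which settles $|e|\le e_0$ for some $e_0>0$. The case $\gamma e^2\ge1$ is trivial. For the remaining $e$, the densities $f_e$ are uniformly bounded and tight, and $f$ is bounded away from zero on compact sets. The integral then tends to zero uniformly as $\Lambda\to\infty$. ∎

### A.2 Small risk forces small steps

In Appendices A.2–A.4, $q$ runs through a sequence tending to zero along which $R_q(F_q)\le C_0q$. Let $g$ and $D$ be given by Lemma 1 for $F_q$. The letter $C$ denotes constants that depend only on $f$, $L$ and $C_0$.

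**Lemma 3 (Size of the update).** *Let $r=K\delta$, and let $D^r$ be $D$ clipped to $[-r,r]$. There are constants $K_0$ and $C_1$ such that, for each $K\ge K_0$ and all sufficiently small $q$ (depending on $K$),*

$$
v:=\sup_x\|D^r(x,\cdot)\|_x\le C_1q,\qquad b:=\sup_x|\mathbb E_xD^r(x,\cdot)|\le C_1q\delta .
$$

*Proof.* **Setup.** Let $A\ge1$, to be chosen below, and let $K\ge LA$. Put $w:=v+q$, which is finite. Take $q\le1$ so small that $\Lambda(K^{-4})r^2\le1$. For $|h|\le r$, Lemma 2(b) gives

$$
\|h\|_\vartheta^2\le2\|h\|_x^2+\frac{(\vartheta-x)^2}{r^2}\big(\|h\|_x^2+q^2\big). \tag{A.1}
$$

Run the filter from $x_0=\vartheta_0$ for $n=\lceil1/q\rceil$ steps, and define

$$
u_t:=g(x_t)-g(\vartheta_0),\qquad e_t:=|x_t-\vartheta_0|+|\vartheta_t-\vartheta_0|,\qquad G_t:=\{e_t\le A\delta\}.
$$

For $t\le n$ we have $\mathbb Ee_t^2\le Cq$ and $|u_t|\le Le_t$. Hence $|u_t|\le r$ on $G_t$, and $\mathbb P(G_t^c)\le C/A^2\le1/6$ for large $A$.

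Let $m_t:=\mathbb E_{\vartheta_t}D^r(x_t,\cdot)$ and $\sigma_t:=\|D^r(x_t,\cdot)\|_{\vartheta_t}$. By (A.1) and Lemma 2(a),

$$
\sigma_t^2\le2v^2+w^2e_t^2/r^2,\qquad |m_t|\le b+Cw\,e_t(1+e_t/r). \tag{A.2}
$$

In particular, $\mathbb E\sigma_t^2\le Cw^2$ and $\mathbb E[\sigma_t^2;G_t^c]\le Cw^2/A^2$.

We use two fixed $C^2$ functions $\varphi$ whose derivatives vanish outside $[-3,3]$. For each of them,

$$
\Big|\varphi\Big(\frac{u+D}r\Big)-\varphi\Big(\frac ur\Big)-\varphi'\Big(\frac ur\Big)\frac{D^r}r\Big|\le C\,\frac{(D^r)^2}{r^2}. \tag{A.3}
$$

This follows from Taylor's theorem when $|D|\le r$, and from boundedness of $\varphi$ and $\varphi'$ otherwise.

**The mean.** Choose $x^*$ with $|\mathbb E_{x^*}D^r(x^*,\cdot)|\ge b/2$. Suppose that this mean is nonnegative and start at $\vartheta_0=x^*-A\delta$. In the other case, start at $x^*+A\delta$ and reverse signs.

On $G_t$ we have $x_t\le x^*$ and $|\vartheta_t-x^*|\le2A\delta\le2r$. Monotonicity of $D^r$, (A.1) and Lemma 2(a) give

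$$
m_t\ge\mathbb E_{\vartheta_t}D^r(x^*,\cdot)\ge b/2-CA\delta w\qquad\text{on }G_t .
$$

Take $\varphi(z)=z$ on $[-1,1]$, with $0\le\varphi'\le1$ everywhere. Using (A.2) on $G_t^c$, we obtain

$$
\mathbb E[\varphi'(u_t/r)m_t]\ge\big(\tfrac5{12}-\tfrac16\big)b-CA\delta w .
$$

Now sum (A.3) over $t<n$:

$$
n\big(b/4-CA\delta w-Cw^2/r\big)\le r\,\mathbb E\varphi(u_n/r)\le\mathbb E|u_n|\le C\delta .
$$

Since $1/n\le q\le w$, this yields

$$
\delta b\le C\,(Aqw+w^2/K). \tag{A.4}
$$

**The second moment.** Choose a new $x^*$ at which the positive or negative part of $D^r(x^*,\cdot)$ has squared $\|\cdot\|_{x^*}$ norm at least $v^2/3$. By symmetry, suppose that it is the positive part $h$, and start at $\vartheta_0=x^*-A\delta$. On $G_t$, monotonicity gives $\sigma_t\ge\|h\|_{\vartheta_t}$. Applying (A.1) with the two levels interchanged gives $v^2/3\le6\sigma_t^2+4q^2$ there. Thus $\mathbb E[\sigma_t^2;G_t]\ge v^2/22-q^2$.

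Take $\varphi$ even, nondecreasing on $[0,\infty)$, and equal to $z^2$ on $[-2,2]$. Put $V(u):=r^2\varphi(u/r)$. For $|u|\le r$,

$$
V(u+D)\ge V(u+D^r)=V(u)+V'(u)D^r+(D^r)^2 .
$$

Use this inequality on $G_t$ and (A.3) on $G_t^c$. Because $|V'(u)|\le C\min(|u|,r)$, (A.2) gives $\mathbb E|V'(u_t)m_t|\le C(\delta b+qw)$. Summing over $t<n$, we find

$$
n\big\{v^2/22-q^2-Cw^2/A^2-C(\delta b+qw)\big\}\le\mathbb EV(u_n)\le C\,\mathbb Eu_n^2\le Cq .
$$

Together with (A.4), this gives $w^2\le C(Aqw+w^2/A^2+w^2/K)$. Choose $A$, and then $K_0\ge LA$, so that the last two terms contribute at most $w^2/2$. Then $w\le2CAq$, and (A.4) gives the bound on $b$. ∎

From now on, let $K=K_q\to\infty$ so slowly that the conclusion of Lemma 3 holds, $r\to0$, and $\Lambda(K^{-5})r^2\le1$. Define

$$
\psi_q(x,y):=D^r(x,y)/q,
$$

which is nonincreasing in $x$. For $|\vartheta-x|\le r$ and $|h|\le2r/q$, Lemma 2(b) gives

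$$
\|h\|_\vartheta^2\le3\|h\|_x^2+4/K. \tag{A.5}
$$

Combining this with Lemmas 3 and 2(a), we have, for $|\vartheta-x|\le r$,

$$
\|\psi_q(x,\cdot)\|_\vartheta\le C,\qquad |\mathbb E_\vartheta\psi_q(x,\cdot)|\le C(\delta+|\vartheta-x|). \tag{A.6}
$$

### A.3 Locating an inefficient level

The next proof averages over translations, as in the Hunt–Stein argument.

**Lemma 4 (An inefficient level).** *Fix $\kappa>\sqrt{I_*}$. Along a subsequence there are levels $c=c_q$ and radii $\rho=\rho_q\le r$, with $\rho/\delta\to\infty$, such that:*

*(a) $\psi_q(c,c+\cdot)$ converges weakly in $L^2(f)$ to some $\psi$ with $\mathbb E\psi(\varepsilon)=0$ and $0\le\langle\psi,s\rangle\le\kappa\|\psi\|$;*

*(b) $\|\psi_q(x,\cdot)-\psi_q(c,\cdot)\|_\vartheta\to0$ uniformly over $x,\vartheta\in[c-\rho,c+\rho]$.*

*Proof.* **Weak limits.** Let $\mathcal W$ be the set of all weak subsequential limits of $\psi_q(x_q,x_q+\cdot)$, over all choices of points $x_q$. By (A.6), these functions lie in a fixed ball of $L^2(f)$, which is weakly compact and metrizable. Hence $\mathcal W$ is nonempty and weakly compact. Its elements have mean zero, again by (A.6).

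For fixed $m>0$, monotonicity gives

$$
\mathbb E_{x+m\delta}\psi_q(x,\cdot)\ge\mathbb E_{x+m\delta}\psi_q(x+m\delta,\cdot)\ge-C\delta .
$$

Lemma 2(c) then yields $m\langle\psi,s\rangle\ge-2C$ for every $\psi\in\mathcal W$. Letting $m\to\infty$ shows that $\langle\psi,s\rangle\ge0$.

**Averaging.** For fixed $q$, put $A_m(u):=m^{-1}\int_0^m\psi_q(x,x+u)\,dx$. For $e>0$ we have $\psi_q(x,x+u+e)\ge\psi_q(x+e,x+e+u)$, and therefore

$$
A_m(u+e)\ge A_m(u)-\frac{2er}{qm}.
$$

So $A_m(u)+2ur/(qm)$ is nondecreasing. Weak convergence in $L^2(f)$ implies convergence as distributions, which preserves monotonicity. Any weak limit point $\bar\psi_q$ of $A_m$ as $m\to\infty$ is thus nondecreasing, and so is any weak limit point $\bar\psi$ of $\bar\psi_q$ as $q\to0$. By construction,

$$
\langle\bar\psi,h\rangle\ge\min_{\psi\in\mathcal W}\langle\psi,h\rangle\qquad\text{for all }h\in L^2(f).
$$

Suppose that $\langle\psi,s\rangle>\kappa\|\psi\|$ for all $\psi\in\mathcal W$. Taking $h=s$ shows that $\bar\psi\ne0$. Taking $h=s-\kappa\bar\psi/\|\bar\psi\|$ then shows that $\langle\bar\psi,s\rangle\ge\kappa\|\bar\psi\|$, which contradicts the definition of $I_*$. Hence some sequence $x_q$ has a weak limit $\psi$ with the properties in (a).

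**Adjusting the level.** Divide $[x_q,x_q+r]$ into $N=\lfloor\sqrt K\rfloor$ equal cells. Let $\Delta_j(y)\ge0$ be the decrease of $\psi_q(\cdot,y)$ across cell $j$. By (A.6),

$$
\sum_j\|\Delta_j\|_{x_q}^2\le\Big\|\sum_j\Delta_j\Big\|_{x_q}^2\le C .
$$

Some cell therefore has $\|\Delta_j\|_{x_q}^2\le C/N$. Let $c$ be its midpoint and let $\rho=r/(2N)$. Monotonicity and (A.5) give (b).

Monotonicity and (A.6) also give $\mathbb E_{x_q}|\psi_q(x_q,\cdot)-\psi_q(c,\cdot)|\le Cr\to0$. Since $c-x_q\to0$, testing against continuous functions of compact support shows that $\psi_q(c,c+\cdot)$ has the same weak limit $\psi$. ∎

### A.4 Proof of Theorem 1

Take a sequence along which $R_q(F_q)/q$ tends to its lower limit, which we may assume is finite. Fix $\kappa>\sqrt{I_*}$ and $T>0$, apply Lemma 4, and put $a:=\langle\psi,s\rangle$ and $n:=\lfloor T/q\rfloor$.

Start the state at $\vartheta_0=c$. The first assertion needs only $x_0=c$. For the second, we allow $(x_0-c)/\delta$ to be random, bounded in $L^2$, and independent of all noise variables. Define

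$$
\Theta_t:=\frac{\vartheta_t-c}\delta,\quad X_t:=\frac{x_t-c}\delta,\quad z_t:=\frac{g(x_t)-g(c)}\delta,\quad S_t:=z_0+\delta\sum_{i<t}\psi_q(c,y_i).
$$

We may write $\Theta_t=\Theta(qt)$ for a standard Brownian motion $\Theta(\cdot)$. Condition on a state path with $\max_{t\le n}|\Theta_t|\le M$. By (A.6), for small $q$ the increments of $S$ are then independent, with means of size at most $C(1+M)q$ and variances at most $Cq$. In particular, $\max_{t\le n}|S_t|$ is tight.

**Step 1: The limit of the partial sums.** Write $\psi_q(c,c+\cdot)=\psi+h_q$. Then $h_q\to0$ weakly and $\mathbb E_0h_q=O(\delta)$. Fix $\lambda\in\mathbb R$. By dominated convergence, $(e^{i\lambda\delta\psi}-1)/\delta\to i\lambda\psi$ strongly in $L^2(f)$. The function $(e^{i\lambda\delta h_q}-1)/\delta$ is bounded in $L^2(f)$ and differs from $i\lambda h_q$ by $O(\delta)$ in $L^1(f)$, so it tends weakly to zero. The product of these two functions therefore has mean $o(1)$. Consequently,

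$$
q^{-1}\,\mathbb E_c\big(e^{i\lambda\delta\psi_q(c,\cdot)}-1\big)=-\tfrac12\lambda^2\|\psi\|^2+\chi_q(\lambda)+o(1),
$$

where $\chi_q(\lambda):=q^{-1}\mathbb E_0(e^{i\lambda\delta h_q}-1)$.

We have $\chi_q(0)=0$, $|\chi_q'(0)|\le C$ and $|\chi_q''|\le C$. Along a subsequence, $\chi_q$ thus converges to a continuous function $\chi$. For each $u>0$, $e^{u\chi}$ is a limit of characteristic functions of i.i.d. sums. By Lévy's continuity theorem, $\chi$ is the exponent of a Lévy process $J$.

By (A.6) and Lemma 2(c), replacing $\mathbb E_c$ by $\mathbb E_{c+\delta\theta}$ in the last display adds $i\lambda a\theta+o(1)$, uniformly for bounded $\theta$. Now multiply these characteristic functions over time, conditionally on the state path. Along a subsequence on which $z_0$ converges in law, the finite-dimensional distributions of $(\Theta,S)$ converge, on the time scale $u=qt$, to those of $\Theta(\cdot)$ and

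$$
S(u)=S(0)+a\int_0^u\Theta(u')\,du'+\|\psi\|B(u)+J(u). \tag{A.7}
$$

Here $B$ is a standard Brownian motion, and $S(0)$, $\Theta$, $B$ and $J$ are independent.

**Step 2: A deterministic recursion.** For $|x-c|\le\rho$ and $z=(g(x)-g(c))/\delta$, set

$$
\mu(z):=\delta^{-1}\,\mathbb E_c\{\psi_q(x,\cdot)-\psi_q(c,\cdot)\}.
$$

Extend $\mu$ to $\mathbb R$ by its endpoint values. It is nonincreasing, and $\mu(0)=0$. By (A.6), $|\mu(z)|\le C(1+|z|)$ and $q\|\mu\|_\infty\to0$.

For an input $p=(p_0,\dots,p_n)$, define $Z=\Gamma_q(p)$ by

$$
Z_t=p_t+q\sum_{i<t}\mu(Z_i).
$$

For two inputs $p$ and $\tilde p$, let $U_t:=(Z_t-\tilde Z_t)-(p_t-\tilde p_t)$. Its increments are at most $2q\|\mu\|_\infty$ in size. Because $\mu$ is nonincreasing, they do not point away from zero when $|U_t|>\|p-\tilde p\|_\infty$. Hence

$$
\|\Gamma_q(p)-\Gamma_q(\tilde p)\|_\infty\le2\|p-\tilde p\|_\infty+2q\|\mu\|_\infty,\qquad \Gamma_q(0)=0. \tag{A.8}
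$$

Monotonicity also gives $U_t(U_{t+1}-U_t)\le|p_t-\tilde p_t|\,|U_{t+1}-U_t|$. If both inputs are bounded by $M$, then (A.8) and the growth bound on $\mu$ give $|U_{t+1}-U_t|\le C_Mq$. Summing the increments of $U_t^2$ yields

$$
U_n^2\le 2C_M\,q\sum_{t<n}|p_t-\tilde p_t|+C_M^2\,qT. \tag{A.9}
$$

**Step 3: The filter follows this recursion.** Stop at the first time that $x_t$ or $\vartheta_t$ leaves $[c-\rho,c+\rho]$, or at time $n$. Before stopping, (A.6) bounds the conditional probability of $|D(x_t,y_t)|>r$ by $Cq^2/r^2=Cq/K^2$. With probability tending to one, no clipping occurs. On that event,

$$
z_{t+1}-z_t=S_{t+1}-S_t+q\mu(z_t)+\delta E_t,
$$

where $E_t:=\psi_q(x_t,y_t)-\psi_q(c,y_t)-\delta\mu(z_t)$.

Condition on $\vartheta_t$ and the past. By Lemmas 4(b) and 2(a), before stopping, $E_t$ has conditional variance $o(1)$ and conditional mean at most $o(1)\,\delta|\Theta_t|$ in size. Both $o(1)$ terms are deterministic. Since $n\delta^2\le T$, Doob's inequality shows that the stopped partial sums of $\delta E_t$ tend to zero uniformly in probability.

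By (A.8), $z$ is uniformly within $o_p(1)$ of $\Gamma_q(S)$ up to and including the stopping time, and its maximum over that period is tight. We have $|X_t|\le|z_t|$ and $\rho/\delta\to\infty$, and $\max_{t\le n}|\Theta_t|$ is tight. The probability of leaving the interval by time $n$ therefore tends to zero. Thus

$$
z_n=\Gamma_q(S)_n+o_p(1).
$$

**Step 4: The limiting prediction is a function of $S$.** For $m\ge1$, let $S^{(m)}$ be the step path that samples $S$ at the times $\lfloor jn/m\rfloor$, $0\le j\le m$. It has the same endpoint as $S$. The conditional moment bounds on the increments of $S$ show that $q\sum_{t<n}|S_t-S_t^{(m)}|\to0$ in probability when first $q\to0$ and then $m\to\infty$. By (A.9), the same is true of $z_n-\Gamma_q(S^{(m)})_n$.

The variable $X_n$ is a $1$-Lipschitz function of $z_n$ that vanishes at zero. In the same iterated limit, $X_n$ is therefore approximated by a deterministic function $H_{q,m}$ of the $m+1$ sampled values. By (A.8), $H_{q,m}(0)=0$, and $H_{q,m}$ is $2$-Lipschitz in the maximum norm up to a uniform additive error $o(1)$. A diagonal argument gives a subsequence along which, for every $m$, $H_{q,m}$ converges locally uniformly to a continuous function $H_m$.

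Pass to a further subsequence along which $X_n$, $\Theta_n$ and all sampled values converge jointly in law. Let $X$ be the limit of $X_n$. Then

$$
H_m\big(S(0),S(T/m),\dots,S(T)\big)\to X\quad\text{in probability as }m\to\infty .
$$

So $X$ is almost surely a measurable function of the process (A.7).

**Step 5: Conclusion.** Revealing $S(0)$ and $J$ cannot increase the smallest achievable MSE. What remains is the observation process $a\int_0^u\Theta+\|\psi\|B(u)$, $u\le T$.

If $a>0$, put $k:=a/\|\psi\|\le\kappa$. The conditional variance of the state solves $P'=1-k^2P^2$ with $P(0)=0$ (Kalman and Bucy, 1961), so at time $T$ it equals $\tanh(kT)/k$. If $a=0$, it equals $T$. In both cases it is at least $\tanh(\kappa T)/\kappa$. By Fatou's lemma, along our subsequence,

$$
\liminf\frac{\mathbb E(x_n-\vartheta_n)^2}q\ \ge\ \mathbb E\{X-\Theta(T)\}^2\ \ge\ \frac{\tanh(\kappa T)}\kappa. \tag{A.10}
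$$

Letting $T\to\infty$ and $\kappa\downarrow\sqrt{I_*}$ proves the first assertion.

For the second, suppose that the long-run error divided by $q$ tends to $\ell<\infty$ along a sequence. Choose $t_q$ such that the MSE is at most $(\ell+o(1))q$ for all $t\ge t_q$. By equivariance, the error is a Markov chain whose transitions do not depend on the level. Start from any $\vartheta_0$, with an independent copy of the error at time $t_q$ as the initial error. The MSE is then at most $(\ell+o(1))q$ at all times.

Comparing this path with the one started at $x_0=\vartheta_0$, stability gives $R_q(F_q)\le(1+L)^2(\ell+o(1))q$. Lemmas 3 and 4 therefore apply. Using (A.10) with the random initial error gives $\ell\ge1/\sqrt{I_*}$. ∎

### A.5 Proof of Proposition 1

Each $F(\cdot,y)$ is a contraction with factor $\sqrt\tau$. Write its fixed point as $y-k(y)$, where $k$ is measurable because the fixed point is a limit of iterates. Then

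$$
|F(x,y)-x|\ge(1-\sqrt\tau)\,|y-k(y)-x| .
$$

If $R_q(F)<\infty$, the error at time one shows that $M_0:=\sup_\vartheta\mathbb E\{\varepsilon-k(\vartheta+\varepsilon)\}^2$ is finite.

Truncate the square at $M$, average over $\vartheta\in[0,m]$, and substitute $y=\vartheta+\varepsilon$. This gives

$$
M_0\ge\inf_c\mathbb E\min\{(\varepsilon-c)^2,M\}-M\,\mathbb E\min\{|\varepsilon|/m,1\}.
$$

Let $m\to\infty$. For an independent copy $\varepsilon'$, it follows that $\mathbb E\min\{(\varepsilon-\varepsilon')^2,M\}\le4M_0$ for every $M$. Hence $\mathbb E(\varepsilon-\varepsilon')^2<\infty$, and so $\mathbb E\varepsilon^2<\infty$. ∎

### A.6 Proof of Theorem 2

For $\psi\in\mathcal C$, integration by parts gives $a:=\mathbb E\psi'(\varepsilon)=\langle\psi,s\rangle>0$.

**Lemma 5 (Linearization, uniformly in time).** *Let $\psi\in\mathcal C$ and $\eta=\lambda q$ for fixed $\lambda>0$. Let $e_t=\vartheta_t-x_t$ be the error of either filter in (3), with $e_0=0$. Define*

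$$
\tilde e_{t+1}=(1-\eta a)\tilde e_t-\eta\psi(\varepsilon_t)+q\zeta_{t+1},\qquad\tilde e_0=0 .
$$

*Then the filter is exponentially stable for small $q$, and $\sup_t\mathbb E(e_t-\tilde e_t)^2=o(q)$.*

*Proof.* Both filters have the form $x_{t+1}=x_t+\eta\psi_\eta(y_t-x_t)$, with $\psi_\eta=\psi$ or $\psi_\eta=\psi\circ(\mathrm{id}+\eta\psi)^{-1}$. For $\eta\beta\le1$, both satisfy

$$
\alpha/2\le\psi_\eta'\le\beta,\qquad|\psi_\eta-\psi|\le\eta\beta|\psi| .
$$

The slope of the filter in $x$ thus lies in $[0,1-\eta\alpha/2]$, which proves stability. Summing a geometric series gives

$$
\sup_t\mathbb E\tilde e_t^2=\frac{\eta^2\|\psi\|^2+q^2}{2\eta a-\eta^2a^2}=q\,\frac{\lambda^2\|\psi\|^2+1}{2\lambda a}+o(q). \tag{A.11}
$$

The variables $\tilde e_t^2/q$ are uniformly integrable over $t$ and small $q$. To see this, split $\psi(\varepsilon)$ into a bounded centered part and a centered part of arbitrarily small variance. The first part and the Gaussian shocks contribute a term with bounded fourth moment to $\tilde e_t/\delta$. The second contributes a term with arbitrarily small variance.

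The difference $d_t:=e_t-\tilde e_t$ satisfies

$$
d_{t+1}=(1-\eta k_t)d_t-\eta r_t,\qquad r_t:=\psi_\eta(\tilde e_t+\varepsilon_t)-\psi(\varepsilon_t)-a\tilde e_t,
$$

for some random $k_t\in[\alpha/2,\beta]$. Uniformly in $t$, the $L^2$ norm of $r_t$ is $O(\delta)$.

The function $e\mapsto\mathbb E\psi(e+\varepsilon)-ae$ is $o(e)$ at zero and is bounded by $\beta|e|$. By uniform integrability, the conditional mean of $r_t$ given $(e_t,\tilde e_t)$ has $L^2$ norm $o(\delta)$, uniformly in $t$. Expanding the square therefore gives

$$
\mathbb Ed_{t+1}^2\le\Big(1-\frac{\eta\alpha}2\Big)\mathbb Ed_t^2+\eta\,o(\delta)\sqrt{\mathbb Ed_t^2}+O(\eta^2q)
\le\Big(1-\frac{\eta\alpha}4\Big)\mathbb Ed_t^2+\eta\,o(q).
$$

Since $d_0=0$, iteration proves the claim. ∎

The law of the error does not depend on $\vartheta_0$. Taking $\lambda=1/\|\psi\|$ in (A.11) thus gives the risk stated in Theorem 2.

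Any nondecreasing function in $L^2(f)$ can be approximated in that space by truncating it, mollifying it, and adding a small positive multiple of the identity. Centering the result gives an element of $\mathcal C$. Centering does not increase the norm, and it leaves the inner product with $s$ unchanged because $\mathbb Es(\varepsilon)=0$. Hence

$$
\inf_{\psi\in\mathcal C}\frac{\|\psi\|}{\langle\psi,s\rangle}=\frac1{\sqrt{I_*}} .
$$

Theorem 1 supplies the matching lower bound for each of the stated classes. ∎

### A.7 Proof of Theorem 3

Both $\psi_0$ and $\psi_1$ lie in $\mathcal C$ and have $a=1$. By Lemma 5, both filters are exponentially stable, and their linearized errors have the same autoregressive coefficient $1-\eta$. The weights in (4) sum to one, and

$$
\omega^{-1}\psi_1-(\omega^{-1}-1)\psi_0=h .
$$

Up to $o(\delta)$ in $L^2$, uniformly in $t$, the error of (4) is therefore the linear recursion of Lemma 5 with $h$ in place of $\psi$. Formula (A.11), with $a=1$ and $\lambda=1/\|h\|$, gives the risk $q\|h\|+o(q)$.

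Since $\langle h,s\rangle=\mathbb Eh'(\varepsilon)=1$, we have $\|h\|\ge1/\sqrt I$, with equality for $h=s/I$. In general, approximate $s/I$ in $L^2(f)$ by smooth functions of compact support, then center and rescale them. This shows that the infimum is $1/\sqrt I$.

For the last assertion, put $\gamma:=q\sqrt I<1$, $c_0:=0$, and $c_i:=(1-\gamma)^{t-i}$ for $1\le i\le t$. Projecting the Gaussian increments on the vector $(c_i-c_{i-1})_i$ gives $\vartheta_i=\tilde\vartheta_i+\xi c_i$. Here $\xi$ is normal with precision $q^{-2}\sum_i(c_i-c_{i-1})^2$ and is independent of $\tilde\vartheta$.

Given $\tilde\vartheta$, predicting $\vartheta_t$ amounts to estimating $\xi$, and the observations carry Fisher information at most $I\sum_ic_i^2$. The van Trees inequality bounds the MSE below by the reciprocal of the sum of this information and the prior precision (Gill and Levit, 1995). As $t\to\infty$, that reciprocal tends to

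$$
\frac{2\gamma-\gamma^2}{I+\gamma^2/q^2}=\frac q{\sqrt I}-\frac{q^2}2 .\qquad∎
$$
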